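\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsfonts,mathptmx}
\usepackage{amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\supc}{\operatorname{sup\,C}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathbf{F}}
\providecommand{\keywords}[1]{\textbf{\textit{Index terms---}} #1}

\begin{document}

\title{When More Communication Hurts: Limits of the Local Computation of Controllable and Coobservable Sublanguages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Komenda and Masopust obtain a controllable and coobservable sublanguage of a specification by communicating events until the specification is separable, and then computing each supervisor from its own projections. We show that further communication can shrink the result from the whole specification to the empty language, and we study how far this can be prevented. Languages are prefix-closed and every event is observed by some supervisor. If every supervisor controls an event, a graph condition on the alphabets characterizes the extensions that never do harm. For extensions of a single alphabet, a second condition characterizes those whose harm can be avoided by a local rule that is at least as permissive. With two supervisors and auxiliary events, the result can be any prescribed function from sets of optionally communicated events to prefix-closed regular languages, and generators of polynomial size realize every PSPACE predicate. With three supervisors, the same holds for every local rule that is at least as permissive. Finally, for a finite partial order of communication options, a monotone improvement always exists, centralized computation being allowed, if and only if each connected component of the order has a least element.

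  \keywords{Discrete-event systems, Decentralized supervisory control, Separability, Communication, Monotonicity}
\end{abstract}

\section{Introduction}
  In the supervisory control of Ramadge and Wonham~\cite{RW87}, a plant is kept within a specification by disabling controllable events. In the decentralized version of Rudie and Wonham~\cite{RW92}, this task is divided among supervisors that see different events. The languages they can achieve are the controllable and coobservable ones. When the specification is not among them, one looks for a sublanguage that is, or lets the supervisors communicate~\cite{BL00,RLL03}.

  Komenda and Masopust~\cite{KM17} combine the two remedies. They enlarge the local alphabets until the specification is {\em separable}~\cite{WH91}, using conditional decomposability~\cite{KMS12} to find the events to be communicated. Each supervisor is then computed from the projections of the plant and of the specification to its own alphabet. The standard choice is the supremal controllable sublanguage. The same scheme is used in modular control~\cite{KMS16}. The result is the centralized optimum if the plant is separable and its projections are mutually controllable~\cite{LW02}, or if the projections are locally control consistent observers~\cite{SB11}.

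  Many choices of communicated events make a specification separable, and the extension algorithm of~\cite{KMS12} may add more events than necessary. It therefore matters how the result depends on this choice. Two facts suggest that an additional event costs nothing but bandwidth. Every language achievable before remains achievable, and the product of the projections approximates the plant at least as well~\cite[Lemma~4]{KM17}. Monotonicity of the computed language is not claimed in~\cite{KM17}, and it fails already for a plant with three states (Example~\ref{ex:small}). The question is when it fails, how badly, and whether a better method could avoid the failure.

  In this paper, we study these questions for prefix-closed languages under the assumption that every event is observed by some supervisor. By a {\em local improvement} we mean any correct rule that computes each supervisor from its own projections and whose result always contains that of the standard choice.

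  We first characterize the extensions of alphabets that are harmless for all plants and specifications, provided that each supervisor controls an event (Theorem~\ref{thm:harmless}). For conditional decomposability with a shared uncontrollable event, the answer is that each supervisor must broadcast either all or none of its remaining events (Corollary~\ref{cor:cd}). A weaker condition tells exactly when the extension of a single alphabet is harmless for some local improvement (Theorem~\ref{thm:repair}). We then show that the dependence on communication obeys no general law. Prescribe a prefix-closed regular language for each subset of a set of optional events. Then, on a single instance with two supervisors, the method returns the prescribed languages up to auxiliary events. With three supervisors, so does {\em every} local improvement (Theorem~\ref{thm:main}). Generators of polynomial size suffice to make success or failure follow any PSPACE predicate of the communicated set (Theorem~\ref{thm:pspace}). Finally, we drop locality and determine the finite orders of communication options for which a monotone improvement always exists (Theorem~\ref{thm:order}). For every other order there is an instance on which monotonicity forces the loss of a goal that the method reaches (Theorem~\ref{thm:goal}).

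  A lack of monotonicity is known for communication policies that depend on transitions~\cite{RLL03,WLL08}. There, sending one more occurrence of an event can make two distinguishable words look alike. In our setting communication always refines information, and the loss comes from the synthesis. The question is analogous to the informational Braess paradox in traffic networks, for which Acemoglu et al.~\cite{AMMO18} characterize the immune networks. We are not aware of an earlier characterization or impossibility result of this kind for supervisors computed from projections.

  Several of our tools come from elsewhere. Our graph conditions are variants of the {\em hinges} of Gyssens and Paredaens~\cite{GP84,G85}, and Lemma~\ref{lem:glue} is a version for words of the corresponding fact about join dependencies. Lemma~\ref{lem:tableau} adapts the tableau of Aho et al.~\cite{ABU79}, with rows identified by numbers of occurrences of events as in Lin et al.~\cite{LMWS18}. The PSPACE bounds use the encoding of computations by Meyer and Stockmeyer~\cite{MS72}.

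\section{Preliminaries}
  For the basic notions of discrete-event systems we refer to~\cite{CL08}. Let $A$ be a finite alphabet, partitioned into controllable events $A_c$ and uncontrollable events $A_{uc}$. The empty word is $\eps$, and $\overline{M}$ is the set of prefixes of words of $M$. In algorithmic statements, prefix-closed languages are given by generators, that is, by deterministic automata with a partial transition function. For $X\subseteq A$, the {\em projection} $P_X$ erases the events outside $X$. Thus $P_XP_Y=P_{X\cap Y}$.

  A {\em distribution} is a tuple $B=(B_1,\ldots,B_n)$, $n\ge 2$, of alphabets whose union is $A$. We write $B\le B'$ if $B_i\subseteq B'_i$ for all $i$. The {\em synchronous product} of languages $M_i\subseteq B_i^*$ is $\|_{i=1}^n M_i=\{w\in A^*\mid P_{B_i}(w)\in M_i \text{ for all } i\}$. A language $K$ is {\em $B$-separable} if $K=\|_{i=1}^nP_{B_i}(K)$. Elementary properties of separability are collected in Lemma~\ref{lem:sep} in the appendix. {\em Conditional decomposability} is separability for a distribution $(A_i\cup\Sigma)_{i=1}^n$, where $\Sigma$ contains $A_i\cap A_j$ for all $i\ne j$.

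  Let $N'$ be prefix-closed. A prefix-closed $M\subseteq N'$ is {\em controllable} with respect to $N'$ if $MA_{uc}\cap N'\subseteq M$. For $N\subseteq N'$, let $\supc(N,N')$ be the largest prefix-closed sublanguage of $N$ that is controllable with respect to $N'$.

\subsection{Decentralized Supervisory Control with Communication}
  A distribution $B$ describes the supervisors after communication. Supervisor $i$ observes $B_i$ and, following the convention of~\cite{KM17}, controls $B_i\cap A_c$. An {\em instance for $B$} is a pair $(K,L)$ of nonempty prefix-closed regular languages such that $K\subseteq L\subseteq A^*$ and $K$ is $B$-separable. Here $L$ is the plant and $K$ is the specification.

  A {\em solution for $B$} is a prefix-closed language $M\subseteq K$ that is controllable with respect to $L$ and {\em coobservable}. In the present setting, coobservability says that for all $w\in M$ and $\sigma\in A_c$ with $w\sigma\in L$,
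  \begin{equation}\label{eq:coobs}
    P_{B_i}(w\sigma)\in P_{B_i}(M)\text{ for all } i \quad\text{implies}\quad w\sigma\in M .
  \end{equation}
  If $B\le B'$, then every instance for $B$ is an instance for $B'$, and every solution for $B$ is a solution for $B'$.

  The next statement is the prefix-closed case of~\cite[Theorem~7]{KM17} with full local observations. We include the proof to show that it holds for every distribution, however it was obtained.

  \begin{proposition}[\cite{KM17}]\label{prop:km}
    Let $(K,L)$ be an instance for $B$, and let each $M_i\subseteq P_{B_i}(L)$ be prefix-closed and controllable with respect to $P_{B_i}(L)$. If $M=\|_{i=1}^nM_i$ is included in $K$, then $M$ is a solution for $B$.
  \end{proposition}
  \begin{proof}
    Let $w\in M$ and $w\sigma\in L$. If $\sigma$ is uncontrollable, then $P_{B_i}(w\sigma)\in M_i$ for all $i$ by controllability of $M_i$. The premise of~\eqref{eq:coobs} gives the same, because $P_{B_i}(M)\subseteq M_i$. In both cases $w\sigma\in M$.
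  \end{proof}

  For $X\subseteq A$, define
  \[
    \R_X=\supc(P_X(K),P_X(L)) \qquad\text{and}\qquad \R(B)=\|_{i=1}^n\R_{B_i}.
  \]
  This is the choice made in~\cite[Equation~(1)]{KM17}. Separability gives $\R(B)\subseteq K$, so $\R(B)$ is a solution for $B$.

\section{Main Idea of the Constructions}\label{sec:idea}
  A {\em threat at $X$} is a word $tu\in P_X(L)\setminus P_X(K)$ with $t\in P_X(K)$ and $u\in A_{uc}$. The usual formula for supremal controllable sublanguages of prefix-closed languages~\cite{Brandt90} reads
  \begin{equation}\label{eq:threat}
    \R_X=\{t\in P_X(K)\mid \overline{\{t\}}A_{uc}^* \text{ contains no threat at } X\}.
  \end{equation}
  In particular, $\R(B)=K$ if there is no threat at any $B_i$. Communication can create a threat by showing a supervisor a violation without showing it that another supervisor prevents the violation.

  \begin{example}\label{ex:small}
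    Let $A_1=\{a\}$, $A_2=\{b,c,u\}$ and $A_{uc}=\{u\}$. Let $K=\{a,b\}^*$ and $L=a^*\parallel\overline{b^*cu}$, and consider the distribution $(A_1\cup\Sigma,A_2\cup\Sigma)$. For $\Sigma=\emptyset$, supervisor~2 disables $c$ and the result is $K$. For $\Sigma=\{u\}$, the word $u$ is a threat at $\{a,u\}$ and the result is empty. For $\Sigma=\{c,u\}$, the result is $K$ again.
  \qed\end{example}

  In this example, supervisor~1 could safely ignore the threat. Indeed, \cite[Section~5.2]{KM17} allows local languages that are not included in the projected specification. To cover all such variants that remain local, we use the following definition.

  A {\em local rule} $\F$ assigns a language $\F_i\subseteq B_i^*$ to the data $(A_{uc},B,i,P_{B_i}(K),P_{B_i}(L))$. Its result is $\F(B)=L\cap\|_{i=1}^n\F_i$. The rule is a {\em local improvement} if, for every distribution $B$ and every instance for $B$, the language $\F(B)$ is a solution for $B$ and contains $\R(B)$. The rule need not be computable, and $\R$ itself is a local improvement.

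  A supervisor may ignore a threat only if it can be sure that somebody else reacts. The following lemma describes a situation in which it cannot be sure.

  \begin{lemma}\label{lem:rigid}
    Let $(K,L)$ be an instance for $B$, and fix $i$. Assume that there is no threat at $B_i\cap B_j\cap B_\ell$ for any $j\neq i$ and any $\ell$. Then $P_{B_i}(\F(B))\subseteq\R_{B_i}$ for every local improvement $\F$.
  \end{lemma}
  \begin{proof}
    For $Y\subseteq B_i$, the pair $I_Y=(P_Y(K),P_Y(L))$ is an instance for $B$ by Lemma~\ref{lem:sep}. In this instance, supervisor $\ell$ receives the projections of $K$ and $L$ to $Y\cap B_\ell$.

    Let $j\ne i$ and $Y=B_i\cap B_j$. In $I_Y$ no supervisor has a threat, so $\R$ returns $P_Y(K)$. The result of $\F$ contains this language. Hence the language that $\F$ assigns to supervisor $j$ in $I_Y$ contains $P_Y(K)$.

    Now consider $I_{B_i}$. Each supervisor $j\neq i$ receives the same data as in $I_{B_i\cap B_j}$. Supervisor $i$ receives the same data as in $(K,L)$; let $\F_i$ be its language. The result of $\F$ on $I_{B_i}$ therefore contains $\F_i\cap P_{B_i}(K)$. This result is a prefix-closed sublanguage of $P_{B_i}(K)$ controllable with respect to $P_{B_i}(L)$. Thus $\F_i\cap P_{B_i}(K)\subseteq \R_{B_i}$. In the instance $(K,L)$ we have $\F(B)\subseteq K$, and so $P_{B_i}(\F(B))\subseteq\F_i\cap P_{B_i}(K)$.
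  \end{proof}

  \begin{example}\label{ex:three}
    Let $H=\{h_0,h_1,h_2,h_3\}$, $B_1=\{d,u\}$, $B_2=H\cup\{a,u\}$, $B_3=H\cup\{b,u\}$ and $A_{uc}=\{a,b,u\}$. Let
    \[
      K=\overline{\{h_0ab,\;h_0ba,\;h_1au,\;h_2bu\}}\qquad\text{and}\qquad L=K\cup\overline{\{h_3abu\}}.
    \]
    The language $K$ is the product of $\{\eps,u\}$, $\overline{\{h_0a,h_1au,h_2u\}}$ and $\overline{\{h_0b,h_1u,h_2bu\}}$. No supervisor has a threat, so every local improvement returns $K$. Now communicate $a$ and $b$ to supervisor~1. The uncontrollable word $abu$ is a threat at its new alphabet, whereas there is no threat at $\{a,u\}$, $\{b,u\}$ or $\{u\}$. By Lemma~\ref{lem:rigid}, every local improvement now returns the empty language.
  \qed\end{example}

\section{Separability and Harmless Communication}\label{sec:harmless}
  Let $B\le B'$. The step from $B$ to $B'$ is {\em harmless for} $\F$ if $\F(B)\subseteq\F(B')$ in every instance for $B$. In this section, we characterize harmless steps in terms of the alphabets alone.

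  Fix $B$ and a set $X\subseteq A$. An index $j$ is {\em inner} if $B_j\subseteq X$, and {\em outer} otherwise. Two outer indices are adjacent if their alphabets share an event outside $X$. For a connected component $C$ of this graph, let $B_C=\bigcup_{j\in C}B_j$. The sets $X\cap B_C$ are the {\em boundaries of $X$}. A boundary is {\em critical} if it contains an uncontrollable event. Boundaries are always taken with respect to the smaller distribution $B$.

  \begin{lemma}\label{lem:glue}
    Let $K$ be $B$-separable and $t\in X^*$. If $P_{B_j}(t)\in P_{B_j}(K)$ for every inner $j$, and $P_D(t)\in P_D(K)$ for every boundary $D$ of $X$, then $t\in P_X(K)$.
  \end{lemma}
  \begin{proof}
    For each component $C$, choose $w_C\in K$ with the same projection to $X\cap B_C$ as $t$. Insert events of $B_C\setminus X$ into $t$ so that the projection to $B_C$ becomes $P_{B_C}(w_C)$. These events belong to no alphabet with an index outside $C$, so the insertions for different components do not interfere. The resulting word $y$ satisfies $P_X(y)=t$ and $P_{B_j}(y)\in P_{B_j}(K)$ for all $j$. Hence $y\in K$.
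  \end{proof}

  Conversely, every critical boundary can carry a threat that is invisible on each subset of $X$ not containing the whole boundary.

  \begin{lemma}\label{lem:tableau}
    Assume that every $B_j$ contains a controllable event, and let $D$ be a critical boundary of $X$. Then there is an instance $(K,L)$ for $B$, with $L$ finite, such that
    \begin{enumerate}
      \item there is a threat at $X$,
      \item there is no threat at any $Y\subseteq X$ with $D\not\subseteq Y$, and
      \item there is no threat at $B_j$ for any outer $j$.
    \end{enumerate}
  \end{lemma}
  \begin{proof}
    Let $D=X\cap B_C=\{u,b_1,\ldots,b_r\}$, where $u\in A_{uc}$ and $r\ge0$. Let $h$, $p$ and $q$ be words that list once each event of $A\setminus X$, of $A_c\cap X$ and of $A_c\setminus X$, respectively. Let $t=b_1\cdots b_r$, let $t_m$ be $t$ with $b_m$ deleted, and let $\nu=n+1$. Define
    \[
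      w_0=pt,\qquad w_m=h^{m\nu}p\,t_mu\quad(1\le m\le r),\qquad w_{r+1}=h^{(r+1)\nu},\qquad z=w_{r+1}\,q\,p\,t\,u .
    \]
    Let $W=\overline{\{w_0,\ldots,w_{r+1}\}}$, $K=\|_{j=1}^nP_{B_j}(W)$ and $L=K\cup\overline{\{z\}}$. The language $K$ is finite and prefix-closed. By Lemma~\ref{lem:sep}, it is $B$-separable, contains $W$, and satisfies $P_{B_j}(K)=P_{B_j}(W)$.

    To prove item~1, we show that $P_X(z)=ptu$ is a threat. We have $pt=w_0\in P_X(K)$. Suppose that $P_X(y)=ptu$ for some $y\in K$. For each $j\in C$, the word $P_{B_j}(y)$ is a prefix of some $P_{B_j}(w_m)$. Therefore the numbers of occurrences in $y$ of two events of $B_j\setminus X$ differ by at most one. Since $C$ is connected and has at most $n$ elements, the numbers of occurrences of any two events of $B_C\setminus X$ differ by less than $\nu$.

    Choose $j\in C$ with $u\in B_j$. The event $u$ occurs in neither $w_0$ nor $w_{r+1}$. Hence $P_{B_j}(y)$ is a prefix of $P_{B_j}(w_m)$ for some $1\le m\le r$, and every event of $B_j\setminus X$ occurs in $y$ exactly $m\nu$ times. Choose $\ell\in C$ with $b_m\in B_\ell$. As $b_m$ occurs in $y$, the word $P_{B_\ell}(y)$ is a prefix of $P_{B_\ell}(w_{m'})$ for some $0\le m'\le r$, and every event of $B_\ell\setminus X$ occurs in $y$ exactly $m'\nu$ times. Both sets of events are nonempty, so $m=m'$. But $b_m$ occurs more often in $ptu$ than in $w_m$, a contradiction.

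    To prove item~2, note that $P_Y(z)=P_Y(w_0)$ if $u\notin Y$, and $P_Y(z)=P_Y(w_m)$ if $b_m\notin Y$. In either case $P_Y(L)=P_Y(K)$.

    To prove item~3, let $j$ be outer. The word $P_{B_j}(w_{r+1})$ belongs to $P_{B_j}(W)$. It has no proper extension there, because an event of $B_j\setminus X$ occurs more often in $w_{r+1}$ than in any other $w_m$. Thus $P_{B_j}(z)$ leaves $P_{B_j}(K)$ with the first event of $P_{B_j}(qp)$. This event exists because $B_j$ contains a controllable event, and it is controllable.
  \end{proof}

  \begin{theorem}\label{thm:harmless}
    Let $B\le B'$, and assume that every $B_j$ contains a controllable event. The step from $B$ to $B'$ is harmless for $\R$ if and only if, for every $i$ and every critical boundary $D$ of $B'_i$, there is $j$ such that
    \[
      D\subseteq B_j\subseteq B'_i .
    \]
    If the condition fails, there is an instance with $K$ and $L$ finite and $B$-separable such that $\R(B')\subsetneq\R(B)=K$.
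  \end{theorem}
  \begin{proof}
    Assume the condition, and fix an instance for $B$ and $X=B'_i$. The language
    \[
      N=\{t\in P_X(K)\mid P_{B_j}(t)\in\R_{B_j}\text{ for every inner } j\}
    \]
    is prefix-closed and contains $P_X(\R(B))$. We show that it is controllable with respect to $P_X(L)$. Let $t\in N$, $u\in A_{uc}$ and $tu\in P_X(L)$. For every inner $j$, we have $P_{B_j}(tu)\in P_{B_j}(L)$, hence $P_{B_j}(tu)\in\R_{B_j}\subseteq P_{B_j}(K)$. Let $D$ be a boundary of $X$. If $u\notin D$, then $P_D(tu)=P_D(t)\in P_D(K)$. If $u\in D$, then $D\subseteq B_j$ for an inner $j$, and again $P_D(tu)\in P_D(K)$. Lemma~\ref{lem:glue} gives $tu\in P_X(K)$, so $tu\in N$. Consequently $P_X(\R(B))\subseteq N\subseteq\R_X$. Since $i$ was arbitrary, $\R(B)\subseteq\R(B')$.

    Assume now that the condition fails for $X=B'_i$ and $D$, and take the instance of Lemma~\ref{lem:tableau}. By items~2 and~3 there is no threat at any $B_j$, so $\R(B)=K$. By item~1, $\R_X\ne P_X(K)$, so $\R(B')\subsetneq K$. Replacing $L$ by $\|_{j=1}^nP_{B_j}(L)$ makes the plant separable and keeps it finite. It changes no projection to a $B_j$ and preserves the threat at $X$.
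  \end{proof}

  \begin{corollary}\label{cor:cd}
    Let $A=\bigcup_{j=1}^nA_j$ and $\Sigma\subseteq\Sigma'\subseteq A$, where $\Sigma$ contains $A_i\cap A_j$ for all $i\ne j$. Assume that every $A_j\cup\Sigma$ contains a controllable event. The step from $(A_j\cup\Sigma)_{j=1}^n$ to $(A_j\cup\Sigma')_{j=1}^n$ is harmless for $\R$ if and only if every $j$ satisfies at least one of
    \[
      A_j\subseteq\Sigma',\qquad A_j\cap\Sigma'\subseteq\Sigma,\qquad \Sigma\cup(A_j\cap\Sigma')\subseteq A_c .
    \]
  \end{corollary}
  \begin{proof}
    For $X=A_i\cup\Sigma'$, the outer indices are those $j\neq i$ with $A_j\not\subseteq\Sigma'$. Each forms a component by itself, with boundary $\Sigma\cup(A_j\cap\Sigma')$. If $A_j\cap\Sigma'\subseteq\Sigma$, this boundary lies in the inner alphabet $A_i\cup\Sigma$. Otherwise it lies in no $A_\ell\cup\Sigma$ with $\ell\ne j$. Since $n\geq2$, the claim follows from Theorem~\ref{thm:harmless}.
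  \end{proof}

  Dropping the requirement $B_j\subseteq B'_i$ from Theorem~\ref{thm:harmless} gives the condition under which a better local rule helps. This is what distinguishes Example~\ref{ex:small} from Example~\ref{ex:three}.

  \begin{theorem}\label{thm:repair}
    Let $B\le B'$. If, for every $i$, every critical boundary of $B'_i$ is included in some $B_j$, then the step from $B$ to $B'$ is harmless for some local improvement. The converse holds if $B$ and $B'$ differ in only one alphabet and every $B_j$ contains a controllable event.
  \end{theorem}
  \begin{proof}
    We may assume that $B\ne B'$. Let $\F$ agree with $\R$ on all distributions other than $B'$. For $B'$ and $X=B'_i$, call a word $t\in X^*$ {\em attributable} if $P_{B_j\cap X}(t)\notin P_{B_j\cap X}(K)$ for some $j$. Define
    \[
      K_i=\{t\in P_X(L)\mid P_{B_i}(t)\in P_{B_i}(K),\text{ and } t \text{ is attributable or belongs to } P_X(K)\}
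    \]
    and $\F_i=\supc(K_i,P_X(L))$. This language depends on the instance only through $P_X(K)$ and $P_X(L)$. It contains $\R_X$, because $P_X(K)\subseteq K_i$.

    Consider an instance for $B'$ and a word $w\in\|_{i=1}^n\F_i$. Then $P_{B_j}(w)\in P_{B_j}(K)$ for all $j$, so no $P_{B'_i}(w)$ is attributable. Hence $P_{B'_i}(w)\in P_{B'_i}(K)$ for all $i$, and $w\in K$. By Proposition~\ref{prop:km}, $\F$ is a local improvement.

    Now consider an instance for $B$, and fix $X=B'_i$. The language
    \[
      N=\{t\in X^*\mid \overline{\{t\}}\subseteq K_i\text{ and } P_{B_i}(t)\in\R_{B_i}\}
    \]
    is prefix-closed and contains $P_X(\R(B))$. Let $t\in N$, $u\in A_{uc}$ and $tu\in P_X(L)$. Then $P_{B_i}(tu)\in\R_{B_i}$. If $tu$ is attributable, it belongs to $N$. Otherwise $t$ is not attributable either, so $t\in P_X(K)$. Every inner alphabet and every boundary containing $u$ lies in some $B_j\cap X$. On the remaining boundaries, $tu$ and $t$ have the same projection. Lemma~\ref{lem:glue} thus gives $tu\in P_X(K)$, and again $tu\in N$. So $N$ is controllable, $N\subseteq\F_i$, and $\F(B)=\R(B)\subseteq\F(B')$.

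    For the converse, let $X=B'_i$ be the enlarged alphabet. The boundaries of an unchanged alphabet lie in that alphabet. So if the condition fails, then $X$ has a critical boundary $D$ included in no $B_j$. Take the instance of Lemma~\ref{lem:tableau}, and let $\F$ be any local improvement. As before $\R(B)=K$, hence $\F(B)=K$. For $j\ne i$, the set $X\cap B'_j\cap B'_\ell$ lies in $B_j$, so it has no threat by item~2. Lemma~\ref{lem:rigid}, applied to $B'$, and item~1 give $P_X(\F(B'))\subseteq\R_X\subsetneq P_X(K)$. Thus $\F(B')\subsetneq\F(B)$.
  \end{proof}

\section{Dependence of the Solution on Communication}\label{sec:dependence}
  We now pass from a single step to a whole family of communication options.

\subsection{Main Result}
  The following theorem says that the results for different sets of communicated events can be prescribed independently of each other. This is possible even though the plant is separable and the specification is achievable without any of these events being communicated.

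  \begin{theorem}\label{thm:main}
    Let $E$ and $\Gamma$ be disjoint finite sets of events. For each $S\subseteq E$, let $M_S\subseteq\Gamma^*$ be a prefix-closed regular language, possibly empty. Then there are a distribution $B=(B_1,B_2,B_3)$ of an alphabet containing $E\cup\Gamma$, with $E\cap B_1=\emptyset$, and an instance $(K,L)$ for $B$ with the following properties.
    \begin{enumerate}
      \item The plant $L$ is $B$-separable, $K$ is a solution for $B$, and $P_\Gamma(K)=\Gamma^*$.
      \item For every $S\subseteq E$ and every local improvement $\F$,
      \[
        \F(B_1\cup S,\,B_2,\,B_3)\;=\;\R(B_1\cup S,\,B_2\cup B_3)\;=\;\{w\in K\mid P_\Gamma(w)\in M_S\}.
      \]
    \end{enumerate}
  \end{theorem}

  The distribution with two supervisors is a conditional decomposition in which $S$ is added to the shared events. The one with three supervisors is not a conditional decomposition.

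  \begin{proof}
    Let $E=\{e_1,\ldots,e_k\}$, and let $\chi_S\in\{0,1\}^k$ be the characteristic word of $S$. We carry out the construction for an arbitrary nondeterministic finite automaton $\mathcal{N}$, without $\eps$-transitions, that accepts a language $U\subseteq\Gamma^*\{0,1\}^*$. We obtain the theorem with $M_S$ replaced by
    \begin{equation}\label{eq:MU}
      M_S^U=\{\gamma\in\Gamma^*\mid \gamma'\chi_S\{0,1\}^*\subseteq U\text{ for every prefix }\gamma'\text{ of }\gamma\}.
    \end{equation}
    This suffices, since $U=\bigcup_{S\subseteq E}M_S\,\chi_S\{0,1\}^*$ gives $M_S^U=M_S$.

    {\em Construction.} Let $H$ consist of events $h_0,h_1,h_2,h_3$ and one event for each transition of $\mathcal{N}$. Let $Z=\Gamma\cup\{0,1,u\}$ and
    \[
      B_1=Z\cup\{a,b,d\},\qquad B_2=Z\cup E\cup H\cup\{a\},\qquad B_3=Z\cup E\cup H\cup\{b\},
    \]
    where all events outside $E\cup\Gamma$ are new. Let $A_{uc}=\{0,1,a,b,u\}$. Let $V$ be the set of words $\tau_1\sigma_1\cdots\tau_m\sigma_m$ such that $\tau_1\cdots\tau_m$ is an accepting run of $\mathcal{N}$ on $\sigma_1\cdots\sigma_m$. Define
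    \begin{align*}
      W_0&=h_0\,\Gamma^*\{0,1\}^*\{h_0ab,\;h_0ba,\;h_1au,\;h_2bu\},\\
      W_1&=h_1\,\Gamma^*\Bigl(\,\bigcup_{j=1}^k\{0,1\}^{j-1}1e_j\Bigr)\{0,1\}^*\{abu,bau\},\\
      W_2&=h_2\,V\,\{abu,bau\},\\
      W_3&=h_3\,\Gamma^*\{1,0e_1\}\cdots\{1,0e_k\}\{0,1\}^*\{abu,bau\}.
    \end{align*}
    Let $K=\overline{W_0\cup W_1\cup W_2}$ and $L_0=K\cup\overline{W_3}$. The plant $L$ consists of the words of $L_0$ with any number of events $d$ inserted anywhere. Generators for $K$ and $L$ can be built in time polynomial in $k$, $|\Gamma|$ and the size of $\mathcal{N}$.

    {\em Item~1.} Every word of $L_0$ has the form $xy$ or $xyu$, where $x$ contains none of $a,b,u$ and $y\in\{a,b\}^*$. Fix $x$ and the presence of $u$. Both in $K$ and in $L_0$, the set of possible $y$ is empty or one of
    \[
      \{\eps\},\quad\{a\},\quad\{b\},\quad\{\eps,a\},\quad\{\eps,b\},\quad\{ab,ba\},\quad\{\eps,a,b,ab,ba\}.
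    \]
    Each of these is the product of a language over $\{a\}$ and a language over $\{b\}$. Hence $K$ and $L_0$, as languages over $B_2\cup B_3$, are products of languages over $B_2$ and $B_3$. Taking $(B_1\setminus\{d\})^*$, respectively $B_1^*$, as the first factor shows that $K$ and $L$ are $B$-separable. The plant leaves $K$ only by the controllable events $h_3$ and $d$, so $K$ is controllable. Separability of $K$ gives~\eqref{eq:coobs}. Finally, $P_\Gamma(W_0)=\Gamma^*$.

    {\em Threats.} There is no threat at $B_2$, $B_3$ or $B_2\cup B_3$, because there the projected plant leaves the projected specification only by $h_3$. Fix $S$, let $X=B_1\cup S$, and let $Z\cup S\subseteq Y\subseteq X$. Suppose that $t\sigma$ is a threat at $Y$. It contains no $d$, so it lies in $P_Y(\overline{W_3})$. An event of $E$ is directly preceded by $1$ in the words of $P_Y(K)$, and by $0$ in the words of $P_Y(\overline{W_3})$. Therefore $t$ contains no event of $E$, and neither does $t\sigma$. It follows that
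    \[
      t\sigma\in\Gamma^*\{0,1\}^*\,P_Y\bigl(\overline{\{abu,bau\}}\bigr).
    \]
    If $a\notin Y$ or $b\notin Y$, all these words lie in $P_Y(\overline{W_0})$. So there is no threat at such a set $Y$.

    For $Y=X$, the language $P_X(\overline{W_0})$ contains all these words except those that end in $abu$ or $bau$. A threat at $X$ thus has the form $\gamma\chi yf$ with $\gamma\in\Gamma^*$, $\chi\in\{0,1\}^k$, $y\in\{0,1\}^*$ and $f\in\{abu,bau\}$. Write $\chi=\chi_T$ with $T\subseteq E$. Such a word lies
    \begin{itemize}
      \item in $P_X(W_3)$ if and only if $S\subseteq T$,
      \item outside $P_X(W_1)$ if and only if $T\subseteq S$, and
      \item outside $P_X(W_2)$ if and only if $\gamma\chi y\notin U$.
    \end{itemize}
    Hence the threats at $X$ are exactly the words $\gamma\chi_Syf$ with $\gamma\chi_Sy\notin U$.

    {\em Item~2.} In a threat $\gamma\chi_Syf$, the events of $\gamma$ are controllable and all later events are uncontrollable. In every word of $P_X(K)$, the events of $\Gamma$ come first. So~\eqref{eq:threat} gives
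    \[
      \R_X=\{t\in P_X(K)\mid P_\Gamma(t)\in M_S^U\}.
    \]
    The other supervisors have no threats. For both distributions, $\R$ therefore returns $\{w\in K\mid P_\Gamma(w)\in M_S^U\}$. The result of $\F$ for $(X,B_2,B_3)$ contains this language by definition. There is no threat at $X\cap B_2$, $X\cap B_3$ or $X\cap B_2\cap B_3$, since each of these sets contains $Z\cup S$ and misses $a$ or $b$. Lemma~\ref{lem:rigid} gives the opposite inclusion.
  \end{proof}

  For instance, the result can be $K$ when $|S|$ is even and empty when $|S|$ is odd. Then every single event of $E$ that is added or removed turns success into failure or failure into success. The result can also be $K$ for one of the $2^{|E|}$ sets and empty for all the others.

\subsection{Construction of Monotone Solutions}
  Theorem~\ref{thm:main} concerns local rules. We now allow the solutions to be chosen with full knowledge of the instance and of all options.

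  Let $\Pi$ be a finite nonempty partial order. A {\em menu of shape $\Pi$} is a family $(B^\pi)_{\pi\in\Pi}$ of distributions of one alphabet, with the same number of supervisors, such that $B^\pi\le B^\rho$ if and only if $\pi\le\rho$. An instance for the menu is an instance for all $B^\pi$. A {\em monotone selection} is a family of solutions $M_\pi$ for $B^\pi$ such that $M_\pi\subseteq M_\rho$ whenever $\pi\le\rho$.

  The obstacle to monotonicity is that different minimal options can make different supervisors responsible for the same violation. The next theorem, proved in the appendix, shows the possible cost. We say that a language {\em reaches} a set of events $G$ if one of its words contains an event of $G$.

  \begin{theorem}\label{thm:goal}
    For every $\Pi$, there are a menu $(A_1\cup\Sigma_\pi,A_2\cup\Sigma_\pi)_{\pi\in\Pi}$ of shape $\Pi$ with $A_1\cap A_2\subseteq\Sigma_\pi$, an instance for it with $L$ finite, and a set of events $G$ with the following properties.
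    \begin{enumerate}
      \item The result of $\R$ reaches $G$ at every minimal element of $\Pi$.
      \item No monotone selection reaches $G$ at two distinct minimal elements that have a common upper bound.
    \end{enumerate}
  \end{theorem}

  If $\Pi$ has a greatest element, every monotone selection thus misses the goal at all minimal options except possibly one, although $\R$ reaches it at all of them. This is the only obstacle. Below, connected components are those of the comparability graph of $\Pi$.

  \begin{theorem}\label{thm:order}
    The following are equivalent for a finite nonempty partial order $\Pi$.
    \begin{enumerate}
      \item Every connected component of $\Pi$ has a least element.
      \item For every menu of shape $\Pi$ and every instance for it, there is a monotone selection with $\R(B^\pi)\subseteq M_\pi$ for all $\pi$.
    \end{enumerate}
  \end{theorem}
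  \begin{proof}
    Assume item~1. We keep the local specifications fixed, as in the classical approach of Lin and Wonham~\cite{LW88}, and use additional events only to refine the plant. Let $\mu$ be the least element of the component of $\pi$. Define
    \[
      K_{\pi,i}=\{t\in P_{B^\pi_i}(L)\mid P_{B^\mu_i}(t)\in P_{B^\mu_i}(K)\},\qquad
      M_{\pi,i}=\supc(K_{\pi,i},P_{B^\pi_i}(L)),
    \]
    and $M_\pi=\|_{i=1}^nM_{\pi,i}$. Since $K$ is $B^\mu$-separable, $M_\pi\subseteq K$. By Proposition~\ref{prop:km}, $M_\pi$ is a solution for $B^\pi$. It contains $\R(B^\pi)$, because $P_{B_i^\pi}(K)\subseteq K_{\pi,i}$.

    Let $\pi\le\rho$. The language $\{t\in P_{B^\rho_i}(L)\mid P_{B^\pi_i}(t)\in M_{\pi,i}\}$ is prefix-closed, included in $K_{\rho,i}$, and controllable with respect to $P_{B^\rho_i}(L)$. It is therefore included in $M_{\rho,i}$. As it contains $P_{B^\rho_i}(M_\pi)$, we obtain $M_\pi\subseteq M_\rho$.

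    Assume item~2. By Theorem~\ref{thm:goal}, no two distinct minimal elements have a common upper bound. So every element lies above exactly one minimal element. Comparable elements lie above the same one, which is hence the least element of their component.
  \end{proof}

  The selection constructed in this proof is not a local rule. It uses the knowledge that $K$ is $B^\mu$-separable. By Theorem~\ref{thm:main}, whose options have a least element, some knowledge beyond the local projections is necessary in general.

\subsection{Complexity}
  The conditions of Theorems~\ref{thm:harmless} and~\ref{thm:repair} can be tested in polynomial time, since they only require the connected components of $n$ graphs. The effect of communication on a particular instance is much harder to predict.

  \begin{theorem}\label{thm:pspace}
    \leavevmode
    \begin{enumerate}
      \item Let $\Phi\subseteq\{0,1\}^*$ belong to PSPACE. Given $k$, one can construct in time polynomial in $k$ an instance as in Theorem~\ref{thm:main}, with $|E|=k$, such that the result for $S\subseteq E$ is $K$ if the characteristic word $\chi_S$ belongs to $\Phi$, and empty otherwise.
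      \item Given $B\le B'$ and generators of an instance for $B$, it is PSPACE-complete to decide whether $\R(B)\subseteq\R(B')$. Hardness holds for two supervisors and one additional controllable event, with $L$ separable, $\R(B)=K$, and $\R(B')\in\{K,\emptyset\}$.
    \end{enumerate}
  \end{theorem}
  \begin{proof}
    Use the construction from the proof of Theorem~\ref{thm:main} with $\Gamma=\emptyset$. By~\eqref{eq:MU}, the result for $S$ is $K$ if $\chi_S\{0,1\}^*\subseteq U$, and empty otherwise. Item~1 now follows from Lemma~\ref{lem:nfa} in the appendix.

    For hardness in item~2, let $U'\subseteq\{0,1\}^*$ be given by a nondeterministic automaton. Deciding whether $U'=\{0,1\}^*$ is PSPACE-complete~\cite{MS72}. Take $k=1$ and $U=0\{0,1\}^*\cup1U'$. The result is $K$ for $S=\emptyset$. For $S=\{e_1\}$, it is $K$ if $U'=\{0,1\}^*$, and empty otherwise.

    For membership, let $X$ be one of the $2n$ alphabets. For $t\in X^*$, keep the two sets of states that the generators of $K$ and $L$ reach by words with projection $t$. These sets determine whether $t\in P_X(K)$. They also determine whether $tA_{uc}^*$ contains a threat, which can be tested in polynomial space by guessing the continuation. By~\eqref{eq:threat}, we can thus guess a word of $\R(B)\setminus\R(B')$ event by event in polynomial space. Savitch's theorem completes the proof.
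  \end{proof}

  The same procedure tests emptiness of $\R(B)$ in polynomial space. Hence item~1 holds for no language $\Phi$ outside PSPACE.

\section{Conclusion}
  For prefix-closed languages in which every event is observed by some supervisor, we have described the effect of additional communication on locally computed supervisors. When every supervisor controls an event, harmless extensions are recognized by a simple test on the alphabets. In general, the result can depend on the communicated events arbitrarily, and with three supervisors no local improvement changes this. A monotone improvement is obtained by keeping the local specifications of a least separating option. If two minimal options have a common upper bound, there may be no monotone improvement at all. In practice, an extension made for the sake of other properties should therefore either pass the test of Theorem~\ref{thm:harmless} or retain the earlier local specifications.

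  Our counterexamples are also instances of the more general settings with marked languages or unobservable events, but we have not characterized the harmless steps there. We also leave open which simultaneous extensions of several alphabets are harmless for some local improvement; Theorem~\ref{thm:repair} gives only a sufficient condition in that case.

\appendix
\section{Proof of Theorem~\ref{thm:goal}}
  \begin{proof}
    Let $I$ be the set of minimal elements of $\Pi$. Throughout the proof, $\pi$, $\rho$ and $\tau$ range over $I$, and $\lambda$ ranges over $\Pi$. Define
    \begin{align*}
      \Sigma&=\{s\}\cup\{g_\pi\mid\pi\in I\}\cup\{u_{\pi\rho}\mid\pi\ne\rho\},\\
      A_1&=\Sigma\cup\{a,v\}\cup\{c_\pi\mid\pi\in I\}\cup\{f_\lambda\mid\lambda\in\Pi\},\\
      A_2&=\Sigma\cup\{d_\pi\mid\pi\in I\}\cup\{e_\lambda\mid\lambda\in\Pi\},\\
      \Sigma_\lambda&=\Sigma\cup\{e_\kappa,f_\kappa\mid\kappa\in\Pi,\ \kappa\le\lambda\}.
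    \end{align*}
    The distributions $B^\lambda=(A_1\cup\Sigma_\lambda,A_2\cup\Sigma_\lambda)$ form a menu of shape $\Pi$. The uncontrollable events are $v$ and all $u_{\pi\rho}$. Let $G=\{g_\pi\mid\pi\in I\}$.

    Let $\hat e_\pi$ be a word that lists the events $e_\tau$ with $\tau\in I\setminus\{\pi\}$, and define $\hat f_\pi$ in the same way. Let $K_0=K_1\parallel K_2$, where
    \begin{align*}
      K_1&=\overline{\{c_\pi s\,a\,g_\pi\mid\pi\in I\}\cup\{c_\pi s\hat f_\rho\mid\pi\ne\rho\}}\subseteq A_1^*,\\
      K_2&=\overline{\{d_\pi s\,e_\pi g_\pi\mid\pi\in I\}\cup\{d_\rho s\,\hat e_\pi\mid\pi\ne\rho\}}\subseteq A_2^*.
    \end{align*}
    For $\pi\neq\rho$, let $Q_{\pi\rho}=\{c_\pi d_\rho,\,d_\rho c_\pi\}\,s\,\{\hat e_\pi,\hat f_\rho\}\,u_{\pi\rho}$. Finally, let
    \[
      K=K_0\cup\bigcup_{\pi\ne\rho}Q_{\pi\rho},\qquad
      L=K\cup\{c_\pi d_\rho s\,u_{\pi\rho}\mid\pi\ne\rho\}\cup\bigcup_{\pi\in I}\{c_\pi d_\pi,\,d_\pi c_\pi\}\,s\,a\,v .
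    \]
    All proper prefixes of the words added to $K_0$ lie in $K_0$, so $K$ and $L$ are finite and prefix-closed. None of the words added to $K$ to form $L$ lies in $K$.

    {\em Separability.} It suffices to treat $B^\tau$ for minimal $\tau$. Let $w$ have the same projection to $B_i^\tau$ as $w_i\in K$, for $i=1,2$. If $w$ contains no event $u_{\pi\rho}$, then $w_1,w_2\in K_0$. In this case $P_{A_i}(w)\in K_i$ for $i=1,2$, and $w\in K_0$. Otherwise $w_1$ and $w_2$ lie in the same $Q_{\pi\rho}$ and have the same projection to $\Sigma_\tau$. The projection of $\hat e_\pi$ to $\Sigma_\tau$ is $\eps$ if $\tau=\pi$, and $e_\tau$ otherwise. That of $\hat f_\rho$ is $\eps$ if $\tau=\rho$, and $f_\tau$ otherwise. These differ, since $\pi\ne\rho$. So $w_1$ and $w_2$ both use $\hat e_\pi$ or both use $\hat f_\rho$. The projections of $w$ to $A_1$ and $A_2$ then force $w\in Q_{\pi\rho}$.

    {\em Item~1.} We show that $w=c_\pi d_\pi s\,e_\pi a\,g_\pi\in K$ belongs to $\R(B^\pi)$. Every threat at $B_1^\pi$ has the form $c_\tau s\,u_{\tau\rho}$ or $c_\tau s\,a\,v$. The word $c_\pi s\,u_{\pi\rho}$ is not a threat, because it is the projection of $c_\pi d_\rho s\,\hat e_\pi u_{\pi\rho}\in K$. By~\eqref{eq:threat}, the projection $c_\pi s\,e_\pi a\,g_\pi$ of $w$ belongs to $\R_{B_1^\pi}$. Every threat at $B_2^\pi$ has the form $d_\rho s\,u_{\tau\rho}$. Here $\rho\ne\pi$, because $d_\pi s\,u_{\tau\pi}$ is the projection of $c_\tau d_\pi s\hat f_\pi u_{\tau\pi}\in K$. Hence the projection $d_\pi s\,e_\pi g_\pi$ of $w$ belongs to $\R_{B_2^\pi}$.

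    {\em Item~2.} Let $M$ be a solution for $B^\pi$ with a word that contains $g_\tau$. This word is $xs\,a\,e_\tau g_\tau$ or $xs\,e_\tau a\,g_\tau$, where $x\in\{c_\tau d_\tau,d_\tau c_\tau\}$. Since $xsav\in L\setminus K$, controllability gives $xsa\notin M$. Thus $xs\,e_\tau a\in M$. If $\tau\ne\pi$, then $e_\tau\notin B_1^\pi$. As $a\notin B_2^\pi$, condition~\eqref{eq:coobs} would then give $xsa\in M$. Hence $\tau=\pi$, and $M$ contains $c_\pi d_\pi s$ or $d_\pi c_\pi s$.

    Suppose that a monotone selection reaches $G$ at $\pi\ne\rho$, and that $\pi,\rho\le\lambda$. By the previous paragraph and monotonicity, $c_\pi s\in P_{B_1^\lambda}(M_\lambda)$ and $d_\rho s\in P_{B_2^\lambda}(M_\lambda)$. Three applications of~\eqref{eq:coobs} show that $c_\pi$, $c_\pi d_\rho$ and $c_\pi d_\rho s$ belong to $M_\lambda$. By controllability, so does $c_\pi d_\rho s\,u_{\pi\rho}$. This word is not in $K$, a contradiction.
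  \end{proof}

\section{Auxiliary Results}
  \begin{lemma}[cf.~\cite{KMS12,KM17}]\label{lem:sep}
    Let $B$ be a distribution.
    \begin{enumerate}
      \item Every product of languages over $B_1,\ldots,B_n$ is $B$-separable. For every $W\subseteq A^*$, the language $\|_{j=1}^nP_{B_j}(W)$ contains $W$ and has the same projection to each $B_j$ as $W$.
      \item If $K$ is $B$-separable and $B\le B'$, then $K$ is $B'$-separable.
      \item Every language $K\subseteq B_i^*$ is $B$-separable.
    \end{enumerate}
  \end{lemma}
  \begin{proof}
    Every language is included in the product of its projections, and $P_{B_i}(\|_{j=1}^nM_j)\subseteq M_i$. This gives item~1. Item~2 holds because $P_{B'_j}(w)\in P_{B'_j}(K)$ implies $P_{B_j}(w)\in P_{B_j}(K)$. For item~3, let $w\in\|_{j=1}^nP_{B_j}(K)$. Each event of $w$ belongs to some $B_j$ and hence occurs in a word of $K$. Therefore $w=P_{B_i}(w)\in K$.
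  \end{proof}

  \begin{lemma}[after~\cite{MS72}]\label{lem:nfa}
    Let $\Phi\subseteq\{0,1\}^*$ belong to PSPACE. Given $k$, one can construct in time polynomial in $k$ a nondeterministic automaton for a language $U\subseteq\{0,1\}^*$ such that, for all $\chi\in\{0,1\}^k$, we have $\chi\{0,1\}^*\subseteq U$ if and only if $\chi\in\Phi$.
  \end{lemma}
  \begin{proof}
    Fix a deterministic machine that decides $\Phi$ in polynomial space. Write its computations on inputs of length $k$ as sequences of configurations of equal polynomial length, with symbols encoded by binary blocks of fixed length. Let $U$ consist of the words $\chi y$, $|\chi|=k$, such that $y$ does not encode a rejecting computation on $\chi$. The automaton guesses one of four defects: $y$ is not a nonempty sequence of encoded configurations; a cell of the first configuration is wrong; a cell does not follow from the neighboring cells of the preceding configuration; or the last configuration is not rejecting. Each test needs counters of polynomial range and remembers a bounded number of symbols. For the second defect, it remembers at most one bit of $\chi$. All words $\chi y$ are accepted exactly when there is no rejecting computation on $\chi$.
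  \end{proof}

\end{document}
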